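# A Greedy Proof for Stochastic Graph Exploration with Limited Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic graph exploration, a strategy grows a connected subgraph from a source, pays independent random edge costs out of a budget, and collects vertex rewards. Cohen (WAOA 2022) proved that on spider graphs a non-adaptive strategy with $1+\epsilon$ times the budget approximates the best adaptive strategy within a factor of $24/\epsilon$, for $0<\epsilon<1$. His proof uses two linear programs, a structure theorem for optimal solutions, and separate algorithms for two classes of vertices. We give a short, self-contained proof that analyzes a single greedy list and yields the factor $10+8/\epsilon$. The same approach reproves his second theorem, on trees of bounded weighted depth, with a smaller factor. Both algorithms are deterministic. They run in polynomial time for explicitly given distributions, provided, for spiders, that the path probabilities appearing in Cohen's linear program are given. Without these probabilities we obtain the factor $22/\epsilon$ in time polynomial in the input size and $1/\epsilon$.

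**Keywords:** Stochastic optimization · Graph exploration · Adaptivity gap · Greedy algorithms

## 1 Introduction

When a network is explored under a budget, the cost of a link is often learned only by trying it. An adaptive strategy uses the observed costs to choose its next link, while a non-adaptive strategy commits to an order beforehand. The latter is easier to store and to execute, but it may collect much less. Anagnostopoulos et al. [2] showed that the loss can be linear in the number of vertices, even on a tree, and proposed compensating the non-adaptive strategy with a larger budget. Cohen [4] showed that a constant factor of extra budget suffices for two families of trees. In this paper, we derive both of his theorems by elementary arguments.

**Problem Definition.** We are given a tree on a set $V$ of $n$ vertices, with root $r$. Each vertex $v$ has a reward $\mathcal R(v)\ge0$. The edge from $v\neq r$ to its parent has a random cost $C(v)\ge 0$, and $C(r)=0$. The costs are independent and their distributions are known.

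A strategy starts with $r$ as its only probed vertex. At each step it may *probe* a new vertex $v$ whose parent has been probed, which reveals $C(v)$ and commits it to paying this cost. It *collects* $\mathcal R(v)$ if the total paid, including $C(v)$, is within its budget. Otherwise it halts and keeps its earlier rewards. The reward of $r$ is always collected. The *gain* of a strategy is its expected total reward.

Let $\mathrm{OPT}$ be the optimal gain of an adaptive strategy with budget $1$. A strategy is *$(\alpha,\beta)$-approximate* if its gain with budget $\beta$ is at least $\mathrm{OPT}/\alpha$.

### 1.1 Summary of Results and Techniques

**Spider Graphs.** A spider is a tree in which only the root may have more than one child. For spiders and $0<\epsilon\le1$, we construct a $(10+8/\epsilon,\,1+\epsilon)$-approximate non-adaptive strategy (Theorem 6). Since $10+8/\epsilon\le18/\epsilon$, this implies the $(24/\epsilon,1+\epsilon)$ guarantee of [4, Theorem 11].

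**Bounded Weighted Depth Trees.** Let $\mathcal B\ge1$ and $0<\epsilon\le 1$. Suppose that on every path from the root, the values $\mathbb E[\min\{C(v),\mathcal B\}]$ sum to at most $(1-\epsilon)\mathcal B$. We construct a $(10/\epsilon^2,\mathcal B)$-approximate non-adaptive strategy (Theorem 8). Under the same hypothesis, [4, Theorem 13] secures an $\epsilon^2/(16(\mathcal B+1))$ fraction of $\mathrm{OPT}$.

**Our Techniques.** We give each vertex a deterministic weight $w$, its truncated and rescaled mean cost. The subtree probed by an adaptive strategy has small expected weight. We then find one subtree $S$ that competes with *all* rooted subtrees $T$, in the sense that
$$\text{reward}(T)\le \text{reward}(S)\cdot\bigl(1+w(T)/\delta\bigr)$$
for a suitable $\delta>0$. This inequality is affine in $w(T)$, so we can apply it to the random subtree of the adaptive strategy and take expectations. This replaces the linear programs of [4] and the analysis of their optimal solutions.

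For spiders, we first fold the far part of every leg into one vertex. A leg that reaches this vertex is heavy enough to stop the greedy algorithm, so the resulting list enters at most one far part, and does so last. Hence there is no need to treat risky and non-risky vertices by different algorithms, as [4] does.

### 1.2 Related Work

The model is due to Anagnostopoulos et al. [2], who obtained a constant approximation on trees with logarithmic budget augmentation. On a star it is the stochastic knapsack problem of Dean, Goemans and Vondrák [6]. Truncated means and their use in a greedy rule come from [6]. Lemmas 1 and 2 below are rescaled versions of facts in [6] and [4].

The closest work is [4]. From it we take the idea of cutting a leg where its mean cost reaches order $\epsilon$, paying for the initial part with the extra budget, and discounting later rewards by a path probability [4, Lemmas 1 and 9]. Decomposing a shallow tree into light rooted subtrees is also the plan of [4, Section 5].

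The deterministic tools are classical. Choosing a densest initial segment, and merging a densest vertex with its parent, come from scheduling with precedence constraints [1, 9, 10]; see also [3] for densest rooted subtrees. Goel, Khanna and Null [8] use a related ratio rule in budgeted learning. Cutting a traversal into intervals is the tour-splitting technique of [7], and splitting a tree to meet a budget is standard (see, e.g., [5]). Our contribution is to combine these ideas into a direct proof. No result of these papers is used without proof.

## 2 Preliminaries

**Notation.** For a function $f$ on vertices and $S\subseteq V$, write $f(S)=\sum_{v\in S}f(v)$. Let $Path(u,v)$ be the set of vertices on the path from $u$ to $v$, including both ends, and let $D(v)=Path(r,v)$. A *rooted subtree* is a set that contains $r$ and the parent of each of its other vertices. For $t>0$, define the weight
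$$w_t(v)=\mathbb E\bigl[\min\{1,\,C(v)/t\}\bigr].$$
The *density* of a set is its reward divided by its weight. We take it to be $+\infty$ if the weight is zero.

**Types of Strategies.** A *list strategy* probes vertices in a fixed order in which parents precede their children. We allow a list to omit vertices, since appending them cannot lower its gain. A *set strategy* fixes a rooted subtree $S$ and is credited with $\mathcal R(S)$ if $C(S)$ is within the budget, and with nothing otherwise. Both types are non-adaptive.

The approximation guarantees hold for arbitrary cost distributions. For running times, we assume that each distribution is given as a finite table of rational numbers.

## 3 Bounding the Optimal Adaptive Policy

Fix an adaptive strategy with budget $1$. Let $F$ be the random rooted subtree that it probes, including the vertex that overflows the budget, if there is one. The decision to probe $v$ is made before the cost of $v$ or of any descendant of $v$ is seen. Therefore,

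$$\text{the event } v\in F \text{ is independent of the costs of } v \text{ and its descendants.}\tag{1}$$

**Lemma 1.** *For every $t>0$, we have $\mathbb E[w_t(F)]\le 1+1/t$.*

*Proof.* By (1),
$$\mathbb E[w_t(F)]=\sum_{v}\Pr[v\in F]\,w_t(v)=\mathbb E\Bigl[\sum_{v\in F}\min\{1,C(v)/t\}\Bigr].$$
The last probed vertex contributes at most $1$ to the inner sum. The other vertices have total cost at most $1$, so together they contribute at most $1/t$. ∎

The same weights control the probability that a fixed set is too expensive.

**Lemma 2.** *For every fixed $S\subseteq V$ and $t>0$, we have $\Pr[C(S)\le t]\ge1-w_t(S)$.*

*Proof.* If $C(S)>t$, then $\sum_{v\in S}\min\{1,C(v)/t\}\ge1$. This sum has mean $w_t(S)$, so Markov's inequality applies. ∎

## 4 Spider Graphs

Throughout this section the tree is a spider, $0<\epsilon\le1$, and $w=w_\epsilon$.

### 4.1 Non-adaptive Algorithm

Call a vertex $v$ *light* if $w(D(v))\le1/4$. The light vertices of a leg form a prefix of it. The remaining vertices, if any, form the *tail* of the leg, and the first of them is its *gate*.

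The *folded spider* $H$ consists of the light vertices, including $r$, and the gates. We give it the rewards $\hat{\mathcal R}(v)=\mathcal R(v)$ for light $v$, and
$$\hat{\mathcal R}(g)=\sum_{v\text{ in the tail of }g}\mathcal R(v)\cdot\Pr[C(Path(g,v))\le1]\tag{2}$$
for a gate $g$. Given a rooted subtree $S$ of $H$, a *segment* is a nonempty prefix of the part of one leg that lies in $H\setminus S$.

> **Algorithm GreedySpider**
>
> 1. Set $S\leftarrow\{r\}$.
> 2. While $w(S)\le1/4$ and $S\ne H$, add to $S$ a segment $P$ of maximum density $\hat{\mathcal R}(P)/w(P)$.
> 3. List the vertices of $S$ in the order they were added, each segment from the root outward. If the last vertex is a gate, append the rest of its tail.

From now on, $S$ denotes the final set.

### 4.2 Folded Rewards

Folding does not underestimate what an adaptive strategy collects.

**Lemma 3.** *The gain of the adaptive strategy is at most $\mathbb E[\hat{\mathcal R}(F\cap H)]$.*

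*Proof.* A light vertex is collected only if it belongs to $F$. A vertex $v$ in the tail of a gate $g$ is collected only if $g\in F$ and $C(Path(g,v))\le1$. These two events are independent by (1), so the tail contributes at most $\Pr[g\in F]\cdot\hat{\mathcal R}(g)$. Sum over the light vertices and the gates. ∎

### 4.3 The Greedy List

We compare $S$ with an arbitrary rooted subtree of $H$, and then show that the list collects half of the folded reward of $S$.

**Lemma 4.** *Every rooted subtree $T$ of $H$ satisfies $\hat{\mathcal R}(T)\le(1+4w(T))\cdot\hat{\mathcal R}(S)$.*

*Proof.* This is clear if $S=H$, so assume that $w(S)>1/4$. Let $\lambda$ be the smallest density of a chosen segment. It is finite, and $\hat{\mathcal R}(S)\ge\lambda w(S)\ge\lambda/4$.

Let $S'\subseteq S$ be the current set just before a segment of density $\lambda$ was chosen. All segments available at that moment had density at most $\lambda$, and $T\setminus S'$ is a disjoint union of such segments, at most one per leg. Hence
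$$\hat{\mathcal R}(T)\le\hat{\mathcal R}(S')+\lambda w(T)\le\hat{\mathcal R}(S)+4\hat{\mathcal R}(S)\,w(T).\qquad∎$$

**Lemma 5.** *With budget $1+\epsilon$, the list gains at least $\hat{\mathcal R}(S)/2$.*

*Proof.* Let $A$ be the set of light vertices in $S$. Before the last segment was added, the current set had weight at most $1/4$, so it contained no gate. The light vertices of the last segment also weigh at most $1/4$ in total. Thus $w(A)\le1/2$, and the list consists of $A$ followed by at most one tail.

By Lemma 2, the event $C(A)\le\epsilon$ has probability at least $1/2$. Condition on this event. All of $A$ is then collected. If the list has a tail with gate $g$, each vertex $v$ of that tail is collected whenever $C(Path(g,v))\le1$. The costs in the tail are independent of those in $A$, so by (2) the tail yields at least $\hat{\mathcal R}(g)$ in conditional expectation. The conditional gain is therefore at least $\hat{\mathcal R}(S)$. ∎

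### 4.4 Putting Things Together

**Theorem 6.** *For every spider and every $0<\epsilon\le1$, GreedySpider returns a $(10+8/\epsilon,\,1+\epsilon)$-approximate list strategy. Given the probabilities in (2), it runs in polynomial time.*

*Proof.* Apply Lemma 3, then Lemma 4 with $T=F\cap H$, and then Lemma 1. The gain of any adaptive strategy with budget $1$ is at most
$$\mathbb E[\hat{\mathcal R}(F\cap H)]\le\bigl(1+4\,\mathbb E[w(F)]\bigr)\,\hat{\mathcal R}(S)\le(5+4/\epsilon)\,\hat{\mathcal R}(S).$$
By Lemma 5, the list gains at least $\hat{\mathcal R}(S)/2$. The algorithm makes at most $n$ iterations and compares at most $n$ segments in each. ∎

*Remark.* The probabilities in (2) are among the coefficients of the linear program in [4], but we do not need them exactly. Round every cost down to a multiple of $\eta/n$, and let $p(v)$ be the probability that the rounded cost of $Path(g,v)$ is at most $1$. Convolution over $O(n/\eta)$ values computes $p(v)$, and
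$$\Pr[C(Path(g,v))\le1]\le p(v)\le\Pr[C(Path(g,v))\le1+\eta].$$
Use $p(v)$ in (2), leaving the weights unchanged. Lemma 3 holds by the left inequality, Lemma 4 is unaffected, and Lemma 5 holds with budget $1+\epsilon+\eta$ by the right inequality. Running the algorithm with parameter $2\epsilon/3$ and $\eta=\epsilon/3$ gives budget $1+\epsilon$ and factor $10+12/\epsilon\le22/\epsilon$, in time polynomial in the input size and $1/\epsilon$.

## 5 Bounded Weighted Depth Trees

In a shallow tree no folding is needed. We only need a counterpart of Lemma 4 that allows branching, and we obtain it by cutting a densest rooted subtree into intervals.

**Lemma 7.** *Consider a rooted tree with nonnegative rewards $\mathcal R$ and weights $w$, where $w(r)=0$ and $w(D(v))\le\beta$ for all $v$. For any $\delta>0$, one can find in polynomial time a rooted subtree $S$ with $w(S)\le\beta+\delta$ such that every rooted subtree $T$ satisfies*
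$$\mathcal R(T)\le(1+w(T)/\delta)\cdot\mathcal R(S).$$

*Proof.* We first find a rooted subtree $T^*$ maximizing $\mathcal R(T)/(\delta+w(T))$. For this step only, give the root weight $\delta$, so that the objective is the density. Let $v$ be a vertex of maximum density. No rooted subtree is denser than $v$, so if $v=r$, then $\{r\}$ is optimal. Otherwise, adding $v$ to a rooted subtree that contains its parent does not lower the density. Thus some optimal subtree contains both $v$ and its parent, or neither. Merge these two vertices, adding their rewards and their weights, and recurse. There are fewer than $n$ merges.

Now list $T^*$ in depth-first preorder as $v_1,\dots,v_m$, and let $W_j=w(v_1)+\dots+w(v_j)$. Group the vertices by the value of $\lfloor W_j/\delta\rfloor$. This gives at most $1+w(T^*)/\delta$ groups, each an interval of the order. Let $\{v_a,\dots,v_b\}$ be a group of largest reward, and put
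$$S=D(v_a)\cup\{v_a,\dots,v_b\}.$$
In preorder, a vertex and its descendants form an interval. So any ancestor of a group member that precedes $v_a$ is also an ancestor of $v_a$, and $S$ is a rooted subtree. Its weight is at most $w(D(v_a))+W_b-W_a\le\beta+\delta$. Finally, for every rooted subtree $T$,
$$\mathcal R(S)\ge\frac{\mathcal R(T^*)}{1+w(T^*)/\delta}\ge\frac{\mathcal R(T)}{1+w(T)/\delta}.\qquad∎$$

**Theorem 8.** *Let $\mathcal B\ge1$ and $0<\epsilon\le1$. Suppose that every vertex $v$ of the tree satisfies $\sum_{u\in D(v)}\mathbb E[\min\{C(u),\mathcal B\}]\le(1-\epsilon)\mathcal B$. Then a $(10/\epsilon^2,\mathcal B)$-approximate set strategy can be computed in polynomial time.*

*Proof.* Apply Lemma 7 with $w=w_{\mathcal B}$, $\beta=1-\epsilon$ and $\delta=\epsilon/2$. By Lemma 1, $\mathbb E[w(F)]\le2$, so any adaptive strategy with budget $1$ gains at most
$$\mathbb E[\mathcal R(F)]\le(1+4/\epsilon)\,\mathcal R(S)\le(5/\epsilon)\,\mathcal R(S).$$
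Since $w(S)\le1-\epsilon/2$, Lemma 2 shows that the set strategy $S$ gains at least $(\epsilon/2)\,\mathcal R(S)$ with budget $\mathcal B$. ∎

## 6 Examples

We close with two instances that explain the form of Theorem 6. The first, taken from [4, Example 15], shows why the algorithm returns a list and follows a tail to its end.

**Example 9.** Take one leg $v_1,\dots,v_k$, with $\mathcal R(r)=0$ and $\mathcal R(v_i)=2^i$. Each cost is $0$ or $2$ with equal probability. For $\epsilon<1$, the gate is $v_1$ and $\hat{\mathcal R}(v_1)=k$. GreedySpider lists the whole leg and gains $k$, while every set strategy with budget $1+\epsilon$ gains less than $2$.

The second, a variation on [4, Example 17], shows that Theorem 6 does not extend to all trees.

**Example 10.** Take a path $r,v_1,\dots,v_k$ of vertices with zero reward, and attach to each $v_i$ a leaf $u_i$ with reward $2^i/(i+1)$. Each $C(v_i)$ is $0$ or $1$ with equal probability, and each $C(u_i)$ is $0$ or $2$ with equal probability.

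*Claim.* In Example 10, $\mathrm{OPT}=\Omega(\log k)$, whereas every list with a budget below $2$ gains less than $1$.

*Proof.* An adaptive strategy can follow the path up to the first $v_i$ of cost $1$ and then probe $u_i$. It gains
$$\sum_{i=1}^k2^{-i}\cdot\frac12\cdot\frac{2^i}{i+1}=\Omega(\log k).$$
Suppose that $u_i$ is the $j$-th leaf of a list. With a budget below $2$, it is collected only if the first $j$ leaves all cost $0$ and at most one of $v_1,\dots,v_i$ costs $1$. This has probability $2^{-j}(i+1)2^{-i}$, so $u_i$ contributes at most $2^{-j}$. These contributions sum to less than $1$. ∎
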